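# Ridge Regression for the Functional Convolution Model on a Finite Window: the Minimax Exponent Depends on the Number of Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier transform turns the functional convolution model into a functional concurrent model, provided that the responses are recorded forever. We determine the attainable accuracy when $n$ pairs of curves are recorded on $[0,1]$ only. The inputs are independent Brownian motions passed through a known causal filter of order $a\ge0$, and the noise is Brownian with level $\sigma$. Over a Hölder ball of causal functions of order $s$, the minimax rate in probability for the supremum norm is $(\sigma^2/n)^{s/(2s+2a+2+1/(n-1))}$, with constants that are uniform in $n\ge2$. Over the corresponding Sobolev ball, we find the minimax exponent of $\sigma$ in $L^2[0,T]$ for every fixed $n\ge1$ and every $T\le1$. With a single curve it equals $\min\{1-T,\,2s/(2s+2a+1)\}$. Smoothed ridge estimators, tuned with knowledge of $s$ and $\sigma$, attain these bounds.

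**Keywords:** ridge regression; functional data; concurrent model; convolution model; minimax rate; Bezout equation.

## 1 Introduction

Hilgert et al. [2015] estimate the coefficient of the Functional Concurrent Model (FCM) $Y=\beta X+\epsilon$ by

$$\hat\beta=\frac{\sum_i Y_i\overline{X_i}}{\sum_i|X_i|^2+\lambda},\tag{1}$$

written here for complex data. They motivate the FCM as a form to which other functional linear models reduce. They study uniform consistency and leave the rate of convergence open. Manrique et al. [2018] obtain rates, and Manrique [2016] applies the reduction to the Functional Convolution Model (FCVM)

$$Y_i(t)=\int_0^t\theta(u)X_i(t-u)\,du+\sigma W_i(t),\qquad i=1,\dots,n.\tag{2}$$

See also Asencio et al. [2014] for this model and Hooker [2013] for its identifiability.

On the half-line, a Fourier or Laplace transform turns (2) into an FCM whose coefficient is the transform of $\theta$. In practice the curves are recorded on a window, say $[0,1]$. The reduction is then no longer exact, because the end of each response is missing. This paper measures what is lost.

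The expected information in (2) depends on $n$ and $\sigma$ only through $n/\sigma^2$, so one would expect the same of the minimax rate. This is false, already for the Brownian inputs and Brownian noise simulated by Hilgert et al. With $n\ge2$ curves, the term $1/(n-1)$ enters the exponent. With one curve, the exponent depends on the range of lags that is estimated, and it vanishes on the whole window.

Several neighbouring problems have been studied. In periodic deconvolution with a random kernel or several channels (Willer [2005]; Pensky and Sapatinas [2009]), the Fourier basis diagonalizes the operator and there is no window effect. In Laplace deconvolution (Abramovich et al. [2013]; Comte et al. [2017]), the kernel is smooth at the origin, which excludes Brownian paths. For the discrete analogue of (2), the bounds of Zheng and Li [2020] require a number of curves at least proportional to the number of time points. None of these works gives the minimax rate for a fixed number of rough random inputs on a finite window.

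Our proofs go through a Bezout equation, a classical tool in multichannel deconvolution (Casey and Walnut [1994]). Its coefficients are real versions of the Gaussian power series of Peres and Virág [2005]. We solve it by the $\bar\partial$ method of Hörmander [1967], in a frame produced by the generalized Schur algorithm (Kailath and Sayed [1995]). As in Bartlett's decomposition of a Wishart matrix, Gaussian data make the steps of the algorithm independent. This gives estimates with no logarithmic loss, uniformly in $n$.

## 2 General Hypotheses and Estimators

We write $\mathcal Lf(z)=\int_0^\infty e^{-zt}f(t)\,dt$, with $z=x+iy$. Vectors carry the Euclidean norm $|\cdot|$. Without a subscript, $\|\cdot\|$ is the $L^2[0,1]$ norm of a function or the operator norm of a matrix. We observe $(X_i,Y_i)_{i\le n}$ on $[0,1]$.

**General Hypotheses of the FCVM**

*(H1)* $X_i=\mu*B_i$, where $B_1,\dots,B_n,W_1,\dots,W_n$ are independent standard Brownian motions on $[0,\infty)$.

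*(H2)* $\mu$ is a known real measure on $[0,\infty)$ with $\int e^{-xt}|\mu|(dt)<\infty$ for all $x>0$. For some $a\ge0$, we have $|\mathcal L\mu(z)|\le C|z|^{-a}$ when $x>0$, and $|\mathcal L\mu(z)|\ge c|z|^{-a}$ when $x\ge1$.

*(H3)* $\theta$ vanishes on $(-\infty,0]$ and lies in the unit ball of the Hölder space $C^s(\mathbb R)$ or of the Sobolev space $H^s(\mathbb R)$, where $s>0$. We call these two classes $\mathcal C^s$ and $\mathcal S^s$.

We fix an integer $S>s+a+1$. For $n\ge2$ we put $\gamma=1/(n-1)$.

**The Estimators**

Let $K\theta=((\theta*X_i)')_{i\le n}$, on its maximal domain. This is a closed, densely defined operator from $L^2[0,1]$ to $L^2([0,1];\mathbb R^n)$. By the stochastic Fubini theorem, each fixed $\theta$ is almost surely in its domain, with

$$K\theta(t)=\int_0^t(\mu*\theta)(t-v)\,dB(v),\qquad dY=K\theta\,dt+\sigma\,dW.$$

The first estimator replaces multiplication by $X_i$ in (1) with $K$, and then smooths. Choose $\psi_0,\dots,\psi_{S-1}\in C_c^\infty(0,1)$ with $\int\psi_l(t)t^k\,dt=\delta_{lk}$ for $k<S$. Let $N$ be a power of two, $\tau=N(1-t)$, and $\psi_{jl}(t)=N\psi_l(\tau-j)$ for $0\le j<N$. On the cell where $\tau$ lies between $j$ and $j+1$, put

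$$\hat\theta_N(t)=\sum_{l<S}(\tau-j)^l\int_0^1K(K^*K+\lambda)^{-1}\psi_{jl}\cdot dY,\qquad\lambda=\sigma^2.\tag{3}$$

The second estimator, for $n=1$, uses (1) itself at complex frequencies. By Titchmarsh's convolution theorem, $X$ determines $B$ on $[0,1]$. Fix a small $\epsilon>0$ and a smooth $\varphi$ equal to 1 on $(-\infty,1-\epsilon]$ and to 0 on $[1,\infty)$. Put

$$\mathcal X(z)=\mathcal L\mu(z)\int_0^1e^{-zt}dB,\qquad \mathcal Y(z)=\int_0^1\varphi(t)e^{-zt}dY,\qquad\hat\beta=\frac{\mathcal Y\,\overline{\mathcal X}}{|\mathcal X|^2+\sigma^4}.$$

Let $\chi_0(z)=[1-(z/(1+z))^S]^S$, and $\chi_j(z)=\chi_0(2^{-j}z)-\chi_0(2^{1-j}z)$ for $j\ge1$. Let $x_j=2+\log(\sigma^{-1}2^{-j(s+a+1/2)})$, and let $J$ be the last index with $x_J\ge2$. Define

$$\check\theta(t)=\sum_{j=0}^J\frac1{2\pi}\int_{\operatorname{Re}z=x_j}e^{zt}\chi_j(z)\hat\beta(z)\,dy.\tag{4}$$

## 3 Asymptotic Properties

For a given class and norm $\|\cdot\|_\bullet$, put

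$$\mathcal P(r)=\inf_{\hat\theta}\sup_\theta\mathbb P_\theta(\|\hat\theta-\theta\|_\bullet>r).$$

The probability is over both the inputs and the noise, so the worst $\theta$ cannot depend on the inputs.

We call $r=r(n,\sigma)$ the *minimax rate* if, for every $\alpha>0$, there are $c,C>0$ such that $\mathcal P(Cr)\le\alpha$ and $\mathcal P(cr)\ge1-\alpha$ whenever $\sigma^2/n\le c$. For fixed $n$, we call $e$ the *minimax exponent* if $\mathcal P(\sigma^{e-\epsilon})\to0$ and $\mathcal P(\sigma^{e+\epsilon})\to1$ as $\sigma\to0$, for every $\epsilon>0$.

**Theorem 3.1.** *Assume (H1)–(H3) and $n\ge2$. The minimax rate over $\mathcal C^s$ for the supremum norm on $[0,1]$ is*

$$r=\Big(\frac{\sigma^2}{n}\Big)^{\frac{s}{2s+2a+2+1/(n-1)}},$$

*with constants that do not depend on $n$. It is attained by $\hat\theta_N$ with $N\asymp r^{-1/s}$.*

**Theorem 3.2.** *Assume (H1)–(H3), and fix $n\ge1$ and $T\in(0,1]$. The minimax exponent over $\mathcal S^s$ for the norm of $L^2[0,T]$ is*

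$$e=\begin{cases}\min\Big\{1-T,\ \dfrac{2s}{2s+2a+1}\Big\}&\text{if }n=1,\\[3mm] \dfrac{2s}{2s+2a+1}&\text{if }n\ge2,\ T<1,\\[3mm] \dfrac{2s}{2s+2a+1+1/(n-1)}&\text{if }n\ge2,\ T=1.\end{cases}$$

*In the last case $\sigma^e$ is the minimax rate. The upper bounds are attained by $\check\theta$ with small $\epsilon$ when $n=1$, and by $\hat\theta_N$ with $N\asymp\sigma^{-e/s}$ when $n\ge2$.*

Both theorems are proved in Section 4.

### 3.1 Comments about the Hypotheses

**Hypothesis** *(H1)*: White noise errors are included. Integrating the equation gives (2) with $a$ replaced by $a+1$.

**Hypothesis** *(H2)*: Brownian motion and the Ornstein–Uhlenbeck process started at zero have $a=0$. Fractionally integrated Brownian motion gives any $a>0$. For Brownian inputs and $s=1$, the $L^2[0,1]$ exponents with $n=1,2,3,4$ curves are $0$, $1/2$, $4/7$, $3/5$. The classical value $2/3$ is never reached.

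**Hypothesis** *(H3)*: The class $\mathcal S^s$ is described by the decay of the concurrent coefficient $\beta=\mathcal L\theta$ on the imaginary axis. Smoothness across $t=0$ is used only in the upper bound for $n=1$.

### 3.2 Further Results

The first corollary says how many curves remove the window effect from the exponent.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\sigma^2/n\to0$. The rate $(\sigma^2/n)^{s/(2s+2a+2)}$ is attainable if and only if $\log(n/\sigma^2)=O(n)$.*

*Proof.* The logarithm of the ratio of the two rates is of exact order $\log(n/\sigma^2)/(n-1)$. □

The second covers, for example, diffusions started at zero with unit volatility and bounded drift.

**Corollary 3.4.** *For fixed $n$, both theorems remain true if the inputs are independent of the noise and their joint law on $[0,1]$ is absolutely continuous with respect to the law in (H1). The constants then depend on this law.*

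*Proof.* By absolute continuity, events of small enough probability under (H1) have uniformly small probability under the new law of $(X,W)$. Apply this to the event of a large error in the upper bounds and of a small error in the lower bounds. □

## 4 Proofs

### 4.1 A Gaussian Power Series

Let $G(z)=\int_0^\infty e^{-zt}dB(t)$, a row vector. Given $N>0$, we map the right half-plane onto the unit disc $\mathbb D$ by

$$\zeta=z/N,\qquad w=\frac{1-\zeta}{1+\zeta},\qquad d=1-|w|.$$

Then $1-|w|^2=4\operatorname{Re}\zeta/|1+\zeta|^2$ and $\operatorname{Re}\zeta\ge d/2$. We write $\mathcal H^2$ for the Hardy space of $\mathbb D$, and $M_p(f,\eta)$ for the $L^p$ mean of $|f|$ on the circle $d=\eta$.

The functions $\sqrt{2/N}(1+\zeta)^{-1}w^j$ are the Laplace transforms of the orthonormal Laguerre basis of $L^2(0,\infty)$. Hence

$$\|\mathcal Lf(N\zeta)\|_{\mathcal H^2}\le\sqrt{2/N}\,\|f\|_{L^2(0,\infty)}\tag{5}$$

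and

$$G(z)=\sqrt{2n/N}\,\frac{g(w)}{1+\zeta},\qquad g(w)=n^{-1/2}\sum_{j\ge0}\xi_jw^j,\tag{6}$$

where the $\xi_j$ are independent standard Gaussian rows. Put

$$\Gamma=(2x/n)^{1/2}|G(z)|=(1-|w|^2)^{1/2}|g(w)|.$$

Until the end of Section 4.3 we assume $n\ge2$. Unless $n$ is said to be fixed, constants and $O_{\mathbb P}$ bounds are uniform in $n$ and in the scale parameters $N,m,\eta$.

**Lemma 4.1.** *Let $0<q<4$, or let $n\ge3$ and $0<q<6$.*

*(a) If $|y|\ge x$, then $\mathbb E\Gamma^{-q}\le C_q$.*

*(b) For every rectangle $\mathcal R=[x_0,2x_0]+i[y_0-2x_0,y_0+2x_0]$, we have $\mathbb P(\min_{\mathcal R}\Gamma<t)\le Ct^{1/4}$. In particular, $g$ almost surely has no zero.*

*(c) For each $\alpha>0$ there is an event $\Omega_\alpha$ of probability at least $1-\alpha$ such that $\mathbb E[1_{\Omega_\alpha}M_q(1/\Gamma,\eta)^q]\le C_{\alpha,q}$ for all $\eta\in(0,1)$.*

*Proof.* The variable $\Gamma^2$ is the mean of $n$ independent copies of $\lambda_+Z_1^2+\lambda_-Z_2^2$, where $Z_1,Z_2$ are independent standard normal variables and $\lambda_\pm=(1\pm x/|z|)/2$. By Jensen's inequality its negative moments decrease with $n$. Since $\lambda_-\ge c\min(1,y^2/x^2)$, (a) follows.

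For $n=2$ we have $\Gamma^2=\lambda_+E_1+\lambda_-E_2\ge(\lambda_+E_1)^{3/4}(\lambda_-E_2)^{1/4}$, with independent exponential $E_1,E_2$. Hence $\mathbb E\Gamma^{-5/2}\le C\max(1,x/|y|)^{5/8}$ for all $n\ge2$.

To prove (b), take $x_0=1$ by scaling. Let $\mathcal R'$ be the $1/2$-neighbourhood of $\mathcal R$, let $I=\int_{\mathcal R'}\Gamma^{-5/2}$, and let $L$ be one plus the Lipschitz constant of $\Gamma$ on $\mathcal R'$. Then $\mathbb EI\le C$, and $\mathbb EL^2\le C$ by Cauchy's estimates. If $\Gamma<t\le1/2$ somewhere in $\mathcal R$, then $\Gamma<2t$ on a disc of radius $t/L$. This forces $I^{1/2}L\ge ct^{-1/4}$, and Markov's inequality gives (b).

For (c), take $N=1$. The cone $|y|\le x$ is covered by the rectangles with $x_0=2^i$, $i\in\mathbb Z$, and $y_0=0$, on which $d\asymp2^{-|i|}$. By (b), the event $\Omega_\alpha$ that $\Gamma\ge c_\alpha d^{1/6}$ throughout the cone has probability at least $1-\alpha$ for small $c_\alpha$. In the disc the cone is $\{2|\operatorname{Im}w|\le1-|w|^2\}$, which meets the circle $d=\eta$ in angular measure $O(\eta)$. It therefore contributes at most $C\eta^{1-q/6}$. Part (a) controls the rest of the circle. □

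### 4.2 A Frame for the Kernel of $g$

The next lemma is the source of the exponent $\gamma$. Let $D(w)=\operatorname{diag}(w,1,\dots,1)$. From now on $m\ge2$ is a power of two.

**Lemma 4.2.** *There are numbers $\pi_m\asymp m^{-\gamma/2}$ and random matrices $\Theta_m(w)$, each a product of real orthogonal matrices and $m$ factors $D(w)$, such that $g\Theta_m=O(w^m)$ at the origin. For $w\ne0$ and $d\ge1/m$, the matrix $V_m=\Theta_m/\pi_m$ satisfies*

$$\|V_m\|\le\Lambda d^{-\gamma/2},\qquad|V_m^{-1}v|\le\Lambda d^{\gamma/2}\Gamma^{-1}|v|\quad\text{if }g(w)v=0.\tag{7}$$

*Here $\Lambda=\Lambda(w)\ge1$ does not depend on $m$, and each of its moments is bounded uniformly in $w$ and $n$. Moreover, the restriction of $V_m^{-1}$ to $\ker g(w)$ stays bounded as $w\to0$.*

*Proof.* **Step 1: the Schur algorithm.** Choose an orthogonal $Q_0$, depending only on $\xi_0$, with $\xi_0Q_0=\rho_0e_1^\top$ and $\rho_0=|\xi_0|$. Put $g_0=\sqrt n\,gQ_0$.

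Suppose that $g_{k-1}$ has constant term $\rho_{k-1}e_1^\top$, and that its other coefficients are independent standard Gaussian rows, independent of the previous steps. Then $w^{-1}g_{k-1}D$ has constant term $(\rho_{k-1},\xi_k')$, where $\xi'_k$ is standard Gaussian in $\mathbb R^{n-1}$. Its other coefficients are again independent standard Gaussian rows, independent of $\xi_k'$ and of the previous steps. Put

$$\rho_k^2=\rho_{k-1}^2+|\xi_k'|^2,\qquad c_k=\rho_{k-1}/\rho_k,\qquad s_k=|\xi_k'|/\rho_k,\qquad\nu_k^\top=\xi_k'/|\xi_k'|,$$

$$Q_k=\begin{pmatrix}c_k&-s_k\nu_k^\top\\ s_k\nu_k&I-(1-c_k)\nu_k\nu_k^\top\end{pmatrix},\qquad g_k=w^{-1}g_{k-1}DQ_k.$$

By rotation invariance, $g_k$ has the form assumed for $g_{k-1}$. With $\Theta_k=Q_0DQ_1\cdots DQ_k$, we get $\sqrt n\,g\Theta_k=w^kg_k$. Note that $|g_k(w)|$ is nondecreasing in $k$.

By the beta–gamma algebra, all the $s_k$ and $\nu_k$ are independent. The vector $\nu_k$ is uniform on the sphere, and $s_k^2$ has the beta law with parameters $(n-1)/2$ and $(n+(k-1)(n-1))/2$. Thus

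$$\mathbb Es_k^2=(k+1+\gamma)^{-1},\qquad\|s_k\|_{L^p}\le C_pk^{-1/2},\qquad\mathbb E\nu_k\nu_k^\top=\gamma I.$$

So $b_k=\gamma\,\mathbb E(1-c_k)$ lies in $[0,1/3]$ and equals $\gamma/(2k)+O(k^{-2})$. We put $\pi_k=\prod_{j\le k}(1-b_j)\asymp k^{-\gamma/2}$.

**Step 2: a determinant bound.** For $w\ne0$, the contraction $\Theta_k$ maps $\ker g_k$ onto $\ker g$, and $|\det\Theta_k|=|w|^k$. On the one-dimensional quotients it acts with norm $|w|^k|g_k|/|g_0|$. Its restriction to $\ker g_k$ therefore has determinant of modulus $|g_0|/|g_k|$. All singular values of this restriction are at most one, so

$$|\Theta_kv|\ge\frac{|g_0|}{|g_k|}\,|v|\qquad\text{for }v\in\ker g_k.\tag{8}$$

This proves the last assertion of the lemma.

**Step 3: one dyadic block.** Let $P=\operatorname{diag}(0,1,\dots,1)$ and

$$E_k=\frac{\pi_k}{\pi_{2k}}DQ_{k+1}\cdots DQ_{2k}-P,$$

so that $V_{2k}=V_k(P+E_k)$. We claim that

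$$\big\|\,\|E_k\|\,\big\|_{L^p}\le C_p(kd)^{-1/2}.\tag{9}$$

We use Burkholder's inequality in the form $\|\sum R_j\|_{L^p}^2\le C_p\sum\|R_j\|_{L^p}^2$, valid for $p\ge2$ and martingale differences in any Hilbert space.

For $k\le j\le2k$, write $DQ_{k+1}\cdots DQ_j=[q_j,A_j]$, where $q_j$ is the first column. Then

$$q_j=wc_jq_{j-1}+s_jA_{j-1}\nu_j,\qquad A_j=(1-b_j)A_{j-1}+R_j,$$

$$R_j=A_{j-1}\big(b_jI-(1-c_j)\nu_j\nu_j^\top\big)-ws_jq_{j-1}\nu_j^\top.$$

Unroll the first recursion and condition on all the $s_i$. Apart from an initial term of norm at most $|w|^{j-k}$, we obtain martingale differences of norm at most $|w|^{j-i}s_i$. Hence

$$\|q_j\|_{L^p}\le|w|^{j-k}+C_p(kd)^{-1/2}.$$

The $R_j$ are martingale differences for the filtration of the pairs $(s_j,\nu_j)$. Their Hilbert–Schmidt norms are at most $1/j+s_j^2+s_j|q_{j-1}|$, because $b_j\sqrt{n-1}\le1/j$. Thus $\sum_{k<j\le2k}\|R_j\|_{L^p}^2\le C_p/(kd)$. Finally,

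$$A_{2k}=\frac{\pi_{2k}}{\pi_k}A_k+\sum_{k<j\le2k}\frac{\pi_{2k}}{\pi_j}R_j,\qquad[0,A_k]=P,\qquad|w|^k\le(kd)^{-1/2}.$$

This gives (9).

**Step 4: the product of the blocks.** If $g_{2k}v=0$, then $|v_1|\le\delta_k|v|$, where

$$\delta_k=\min\big(1,\ |g_{2k}-\rho_{2k}e_1^\top|/\rho_{2k}\big).$$

The numerator has $L^p$ norm at most $C_p\sqrt{n/d}$. It is independent of $\rho_{2k}^2$, which is chi-square with at least $kn$ degrees of freedom. So $\|\delta_k\|_{L^p}\le C_p(kd)^{-1/2}$ for $k\ge p$, and trivially also for $k<p$. Put $t_k=\|E_k\|+\delta_k$. Then $P+E_k$ has norm at most $1+t_k$, and it maps $\ker g_{2k}$ into $\ker g_k$ with $|(P+E_k)v|\ge(1-t_k)|v|$.

Now let $k$ run through the powers of two. Let $k_0$ be the first one with $k_0d\ge1$, and let $k_*\ge k_0$ be the first one with $\sum_{k\ge k_*}t_k\le1/2$. Markov's inequality gives $\mathbb P(k_*>k)\le C_p(kd)^{-p/2}$ for all $p$ and all $k\ge k_0$. For such $k$ we also have $\|\sqrt{d/n}\,g_k\|_{L^p}\le C_p(kd)^{1/2}$. By Cauchy–Schwarz and summation over $k$, both $k_*d$ and $\sqrt{d/n}\,|g_{k_*}|$ have bounded moments of all orders.

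For $m\ge k_0$, write $V_m=V_j\prod_{j\le k<m}(P+E_k)$ with $j=\min(m,k_*)$. Using (8) for $V_j$, we get

$$\|V_m\|\le\frac2{\pi_{k_*}},\qquad|V_mv|\ge\frac{|g_0|}{2\pi_{k_0}|g_{k_*}|}|v|\quad\text{for }v\in\ker g_m.$$

Since $|g_0|\ge\Gamma\sqrt{n/(2d)}$, this is (7). □

We enlarge $\Lambda$ so that also $|g'|\le\Lambda d^{-3/2}$.

### 4.3 The Bezout Equation

For $h$ holomorphic on $\mathbb D$, put $\|h\|_\kappa=\sup d^\kappa|h|$. We use two values of $\kappa$:

- $\kappa=1/20$, for which all bounds are uniform in $n$;
- $\kappa=1/2+\gamma/20$, for which $n$ is fixed.

**Proposition 4.3.** *There are variables $Z(\eta)$, for $\eta=1/2,1/4,\dots$, with $\mathbb E[1_{\Omega_\alpha}Z(\eta)^{1/2}]\le C_\alpha$, such that almost surely the following holds. Whenever $\|h\|_\kappa<\infty$, the equation $gu=h$ has a holomorphic solution $u:\mathbb D\to\mathbb C^n$ with*

$$M_2(u,\eta)\le Z(\eta)\,\eta^{-\gamma/2}\|h\|_\kappa\qquad\text{for all these }\eta.$$

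*Proof.* We start from the weights $U=g^*/|g|^2$ of (1) with $\lambda=0$. They satisfy $gU=1$ and $|U|\le\sqrt{2d}/\Gamma$, but they are not holomorphic: $\bar\partial U$ is the orthogonal projection of $(g')^*/|g|^2$ onto $\ker g$.

On $\Delta_m=\{d>1/m\}$, put $\omega_m=V_m^{-1}\bar\partial U$. By Lemma 4.2, $\omega_m$ is bounded and

$$|\omega_m|\le d^{(\gamma-1)/2}\,\Xi,\qquad\Xi=2\Lambda^2\Gamma^{-3}.$$

With $dA$ denoting area, define

$$\phi_m(w)=\frac1\pi\int_{\Delta_m}\frac{h(w')\omega_m(w')}{w'-w}\,dA(w'),\qquad u_m=hU+V_m\phi_m.\tag{10}$$

The function $\phi_m$ is continuous, and $\bar\partial\phi_m=-h\omega_m$ on $\Delta_m$. So $u_m$ is holomorphic there, and $gu_m=h+O(w^m)$. Moreover $|\phi_m|\le\|h\|_\kappa\Phi$, where

$$\Phi(w)=\int_{\mathbb D}\frac{(1-|w'|)^{(\gamma-1)/2-\kappa}\,\Xi(w')}{|w'-w|}\,dA(w')$$

depends on neither $h$ nor $m$.

Let $1<p<2<q$ and $b=1/p-1/q$. Young's inequality on circles gives, for $\eta\le1/2$,

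$$M_q(\Phi,\eta)\le C\int_0^1\delta^{(\gamma-1)/2-\kappa}\,|\delta-\eta|^{-b}M_p(\Xi,\delta)\,d\delta.$$

By Lemma 4.1(c) and Hölder's inequality, $\mathbb E[1_{\Omega_\alpha}M_p(\Xi,\delta)]\le C_\alpha$ if $p<4/3$, or if $n\ge3$ and $p<2$. For such $p$ we get $\mathbb E[1_{\Omega_\alpha}M_q(\Phi,\eta)]\le C_\alpha$, provided that $\kappa+b<(1+\gamma)/2$.

If $\kappa=1/20$ or $n=2$, take $p=5/4$ and $q=5/2$, so that $b=2/5$. In the remaining case, take $p$ and $q$ so close to 2 that $b<\gamma/4$. With $1/q+1/q'=1/2$, put

$$Z(\eta)=2M_2(1/\Gamma,\eta)+M_{q'}(\Lambda,\eta)M_q(\Phi,\eta).$$

Cauchy–Schwarz gives the moment bound on $Z(\eta)$. By (7) and (10), every $u_m$ with $m>1/\eta$ satisfies the stated estimate. Montel's theorem gives a limit $u$ along a subsequence, and $gu-h$ vanishes to infinite order at 0. □

For the lower bounds we need a dual object. For $h$ holomorphic near 0, define

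$$\ell_m(h)=\operatorname{Res}_{w=0}V_m^{-1}u\in\mathbb C^n,$$

where $u$ is any function holomorphic near 0 with $gu=h+O(w^m)$.

This does not depend on the choice of $u$. Indeed, since $g(0)\ne0$, a solution of $gu=O(w^m)$ is the sum of a solution of $gu=0$ and a multiple of $w^m$. By Lemma 4.2, $V_m^{-1}$ maps both to functions that are bounded near 0. Thus $\ell_m(h)$ is a linear function, with real coefficients, of the first $m$ Taylor coefficients of $h$.

**Proposition 4.4.**

*(a) $|\ell_m(gu)|\le\pi_m\|u\|_{\mathcal H^2}$ for all $u$.*

*(b) There is $Z_m=O_{\mathbb P}(1)$ such that $|\ell_m(hf)|\le Z_m\|h\|_\kappa\|f\|_{\mathcal H^2}$ for all $h$ and $f$.*

*(c) Let $h_0=(1-w^2)^{S+1}$. For every $\alpha>0$ there are $c>0$, $k_1$ and $m_1$, independent of $n$, such that*

$$\mathbb P\Big(\max_{k\le k_1}|\ell_m(w^kh_0)|\ge c\Big)\ge1-\alpha\qquad\text{for all }m\ge m_1.$$

*Proof.* For (a), compute the residue on the unit circle, where $\Theta_m$ is unitary.

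For (b), use the solution $u_mf$ from (10):

$$\ell_m(hf)=\frac1{2\pi i}\oint_{\partial\Delta_m}(hV_m^{-1}U+\phi_m)f\,dw.\tag{11}$$

On this circle $\|V_m^{-1}\|\le4\pi_m$, and $\pi_mm^{\kappa-1/2}\le C$. Hence $Z_m=CZ(1/m)$ works.

For (c), take $h=h_0$ in (10). Outside $\overline{\Delta_m}$, expand $\phi_m=\sum_{k\ge0}J_kw^{-k-1}$. Since $h_0$ is bounded, (11) with $f=w^k$ gives

$$\sup_k|J_k|=O_{\mathbb P}(1),\qquad\sup_k|J_k-\ell_m(w^kh_0)|=O_{\mathbb P}(m^{-1/2}).\tag{12}$$

Let $1/m<\eta\le1/2$. Since $g(0)u_m(0)=1$, the mean value inequality gives

$$|g(0)|^{-1}\le M_1(u_m,\eta)\le C\eta^{1/2}M_1(1/\Gamma,\eta)+\eta^{-\gamma/2}M_5(\Lambda,\eta)M_{5/4}(\phi_m,\eta).$$

We compare the values of $\phi_m$ at $w_\pm=(1\pm\eta)e^{i\vartheta}$. If $\delta=1-|w'|>0$, then $|w'-w_+|\ge\max(\eta+\delta,\,|w'-w_-|/3)$. Hence

$$\Big|\frac1{w'-w_-}-\frac1{w'-w_+}\Big|\le C\eta\,(\eta+\delta)^{-7/8}|w'-w_-|^{-9/8}.$$

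By Young's inequality, the $L^{5/4}(d\vartheta)$ norm of $\phi_m(w_-)-\phi_m(w_+)$ is at most

$$C\int_0^1\frac{\eta\,\delta^{(\gamma-1)/2}M_{5/4}(\Xi,\delta)}{(\eta+\delta)^{7/8}|\delta-\eta|^{1/8}}\,d\delta=\eta^{(1+\gamma)/2}\log(1/\eta)\,O_{\mathbb P}(1).$$

It follows that

$$|g(0)|^{-1}\le\eta^{1/2}\log(1/\eta)\,O_{\mathbb P}(1)+\eta^{-1/2}O_{\mathbb P}(1)\sum_k|J_k|(1+\eta)^{-k}.$$

Recall that $\mathbb E|g(0)|^2=1$. For a small fixed $\eta$, the last sum therefore exceeds a positive constant with probability at least $1-\alpha/2$. By (12), with an additional failure probability of at most $\alpha/2$, we can discard the indices $k>k_1$ for large $k_1$ and then replace $J_k$ by $\ell_m(w^kh_0)$ for large $m$. □

### 4.4 Upper Bounds

**Reduction to the Bezout equation.** Let $\Pi_N\theta$ be (3) with each integral replaced by $\langle\theta,\psi_{jl}\rangle$. This local projection is bounded and reproduces polynomials of degree less than $S$. Hence $\Pi_N\theta-\theta$ is $O(N^{-s})$, in supremum norm on $\mathcal C^s$ and in $L^2$ on $\mathcal S^s$.

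Let $e_{jl}$ be the error in estimating $\langle\theta,\psi_{jl}\rangle$. Given $B$, it is Gaussian with mean $-\lambda\langle(K^*K+\lambda)^{-1}\psi_{jl},\theta\rangle$ and standard deviation $\sigma\|K(K^*K+\lambda)^{-1}\psi_{jl}\|$. If $\psi_{jl}=K^*v_{jl}$, the spectral theorem bounds both in absolute value by $\sigma\|v_{jl}\|$. Therefore

$$\mathbb E[|e_{jl}|^p\mid B]^{1/p}\le C_p\,\sigma\|v_{jl}\|.\tag{13}$$

To find $v_{jl}$, put $\tilde\psi(t)=\psi_{jl}(1-t)$, so that $\mathcal L\tilde\psi(z)=e^{-j\zeta}\mathcal L\psi_l(\zeta)$. Suppose that $\tilde v$ is locally square integrable and that, on some right half-plane,

$$\mathcal L\mu\cdot G\cdot\mathcal L\tilde v=\mathcal L\tilde\psi.\tag{14}$$

Then $X*\tilde v=1*\tilde\psi$, and we may replace $\tilde v$ by its real part. For $\theta$ in the domain of $K$, convolving with $\theta$ and differentiating gives $K\theta*\tilde v=\theta*\tilde\psi$ on $[0,1]$. At $t=1$ this says that $v_{jl}=\tilde v(1-\cdot)$ satisfies $K^*v_{jl}=\psi_{jl}$.

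**The whole window, $n\ge2$.** Take $h=(1+\zeta)^{a+4}\mathcal L\tilde\psi$. Then $|h|\le Ce^{-jd/2}$, so $\|h\|_\kappa\le C(1+j)^{-\kappa}$. Let $u$ be given by Proposition 4.3. By (6), equation (14) is solved by

$$\mathcal L\tilde v=\sqrt{\frac N{2n}}\ \frac{u(w)}{(1+\zeta)^{a+3}\mathcal L\mu(z)}.\tag{15}$$

We check that this is a Laplace transform and bound its norm. Split the Taylor series of $u$ into a block $u^{(0)}$ of degrees below $2N$ and blocks $u^{(i)}$ of degrees in $[2^iN,2^{i+1}N)$. Then

$$\|u^{(i)}\|_{\mathcal H^2}\le CM_2(u,2^{-i-1}/N).$$

For $x\ge1$ we have $|w|^{2^iN}\le\exp(-2^{i+1}/|1+\zeta|^2)\le2^{-i}|1+\zeta|^2$. By the Laguerre isometry, $(1+\zeta)^{-3}u$ therefore lies in the Hardy space of $\{x>1\}$, with norm at most

$$C\sqrt N\sum_{i\ge0}2^{-i}\|u^{(i)}\|_{\mathcal H^2}\le CN^{(1+\gamma)/2}\|h\|_\kappa Z^*,\qquad Z^*=\sum_{i\ge0}2^{-i/2}Z(2^{-i-1}/N).$$

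The moment bound of Proposition 4.3 shows that $Z^*=O_{\mathbb P}(1)$. Also $|(1+\zeta)^a\mathcal L\mu(z)|\ge cN^{-a}$ for $x\ge1$. By the Paley–Wiener theorem, (15) defines $\tilde v$, and

$$\|v_{jl}\|\le CZ^*n^{-1/2}N^{a+1+\gamma/2}(1+j)^{-\kappa}\qquad\text{for all }j,l.$$

For Theorem 3.1, take $\kappa=1/20$ and sum (13) to the power $p=40$ over $j$ and $l$. This gives

$$\|\hat\theta_N-\theta\|_\infty\le CN^{-s}+O_{\mathbb P}\big(\sigma n^{-1/2}N^{a+1+\gamma/2}\big).$$

For Theorem 3.2, take $\kappa=1/2+\gamma/20$ and $p=2$. Since $\|\hat\theta_N-\Pi_N\theta\|^2\le CN^{-1}\sum e_{jl}^2$, we get

$$\|\hat\theta_N-\theta\|\le CN^{-s}+O_{\mathbb P}\big(\sigma N^{a+(1+\gamma)/2}\big).$$

Both bounds are uniform in $\theta$, and the stated choices of $N$ balance their terms.

**The case $n\ge2$, $T<1$.** We use Théorème 1 of Skoda [1972] in one variable. If $G$ and $h$ are holomorphic on a plane domain and $\epsilon>0$, then $Gu=h$ has a holomorphic solution with

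$$\int|u|^2|G|^{-2-2\epsilon}dA\le(1+1/\epsilon)\int|h|^2|G|^{-4-2\epsilon}dA,\tag{16}$$

whenever the right side is finite. We apply this on $\{x>1\}$ with small $\epsilon$.

Almost surely, with random constants,

$$c|z|^{-13}\le|G(z)|\le C|z|^{\epsilon/4}\qquad\text{for }x\ge1.$$

Both bounds follow from the Borel–Cantelli lemma. For the first, use Lemma 4.1(b) with $x_0=1,2,4,\dots$, $y_0\in\mathbb Z$ and $t=(x_0+|y_0|)^{-12}$. For the second, use that the suprema of $|G|$ over unit squares have bounded moments of all orders.

Take $h=(1+\zeta)^{a+1}\mathcal L\tilde\psi$. For large $N$ and all cells meeting $[0,T]$,

$$|h|\le Ce^{-(1-T)x/2}(1+|z|/N)^{-2}.$$

On $|y|\le x$, the right side of (16) is $O_{\mathbb P}(1)$ by the exponential decay. Elsewhere we use $|G|^{-4-2\epsilon}\le C|z|^{39\epsilon}|G|^{-4+\epsilon}$ and Lemma 4.1(a). The total is $O_{\mathbb P}(N^{1+39\epsilon})$, simultaneously for these cells. Hence

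$$\int|u|^2|1+\zeta|^{-2}dA=O_{\mathbb P}(N^{1+40\epsilon}).$$

Now $\mathcal L\tilde v=u/((1+\zeta)^{a+1}\mathcal L\mu)$ solves (14). By subharmonicity, its Hardy norm on $\{x>2\}$ is bounded by a constant times its $L^2(dA)$ norm on $\{x>1\}$. So $\max\|v_{jl}\|=O_{\mathbb P}(N^{a+1/2+20\epsilon})$ over these cells. By (13), the error in $L^2[0,T]$ is $O_{\mathbb P}(N^{-s}+\sigma N^{a+1/2+20\epsilon})$, as required.

**The case $n=1$.** Let $\beta=\mathcal L\theta$ and $x\ge2$. The transformed data satisfy the concurrent model up to a truncation term:

$$\mathcal Y=\beta\mathcal X+\sigma\int_0^1\varphi e^{-zt}dW-\mathcal E,\qquad\mathcal E(z)=\int_0^1\mathcal L\big[(1-\varphi)(\mu*\theta)(\cdot-v)\big](z)\,dB(v).$$

The function $e^{-t}(\mu*\theta)$ is bounded in $H^{s+a}(\mathbb R)$. The multiplier $e^{-(x-1)t}(1-\varphi)$ has $C^S$ norm at most $Cx^Se^{-(1-\epsilon)x}$. The Itô isometry, Cauchy–Schwarz and Plancherel's theorem give

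$$\sup_y\mathbb E|\mathcal E|^2+\int|z|^{2s+2a}\,\mathbb E|\mathcal E|^2dy\le Cx^Ce^{-2(1-\epsilon)x}.\tag{17}$$

The real and imaginary parts of $\int_0^1e^{-zt}dB$ have covariance eigenvalues at least $c/x$ and $(c/x)\min(1,y^2/x^2)$. This is seen by keeping only $t\le1/x$. By the arithmetic–geometric mean inequality,

$$\|1/\mathcal X\|_{L^q}\le C_q\,x|z|^a\max(1,|y|^{-1/2})\qquad\text{for }q<2.$$

With $\lambda=\sigma^4$ we have

$$\frac{|\mathcal X|}{|\mathcal X|^2+\lambda}\le\lambda^{-\epsilon/2}|\mathcal X|^{\epsilon-1},\qquad\Big(\frac\lambda{|\mathcal X|^2+\lambda}\Big)^2\le\frac{\sqrt\lambda}{|\mathcal X|}.$$

Since $|\beta|\le1$, Hölder's inequality and the equivalence of Gaussian moments yield

$$\mathbb E|\hat\beta-\beta|^2\le C\sigma^{-4\epsilon}x^2|z|^{2a}\max(1,|y|^{\epsilon-1})\big(\sigma^2+\mathbb E|\mathcal E|^2\big).$$

For $x\ge1$ we have $|\chi_j(z)|\le C\min(|z|/2^j,\,2^j/|z|)^S$. By (17) and the choice of $x_j$,

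$$\mathbb E\int_{x=x_j}|\chi_j|^2|\hat\beta-\beta|^2dy\le C\sigma^{-5\epsilon}\big(\sigma^22^{j(2a+1)}+2^{-2js}e^{-2(1-\epsilon)x_j}\big)\le C\sigma^{2-7\epsilon}2^{j(2a+1)}.$$

The inverse Laplace transform of $\chi_j\beta$ does not depend on the line of integration. The error of the $j$th term of (4) in $L^2[0,T]$ thus has expectation at most $Ce^{x_jT}\sigma^{1-4\epsilon}2^{j(a+1/2)}$. This is geometric in $j$, so it is largest at $j=0$ or at $j=J$. There it is of order $\sigma^{1-T-4\epsilon}$ and $\sigma^{2s/(2s+2a+1)-4\epsilon}$ respectively.

There are $O(\log(1/\sigma))$ terms. The omitted part $(1-\chi_0(2^{-J}z))\beta$, evaluated on $x=1$, contributes $O(2^{-Js})=O(\sigma^{2s/(2s+2a+1)})$. This completes the upper bounds.

### 4.5 Lower Bounds

The directions that are hard to estimate depend on the inputs. The following lemma hides them in a prior that does not.

**Lemma 4.5.** *There is a random function $\Psi$ on $\mathbb R$, with $\|\Psi^{(i)}\|_\infty\le C$ for $i\le S$, that has the following property. Let $\mathcal A$ be a deterministic linear map such that $\mathcal A\Psi$ always lies in the parameter class. Let $F$ depend on $B$, and suppose that with probability at least $1-\alpha/2$,*

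$$\|F\|_{H^{S+1}(\mathbb R)}\le C_1,\qquad\|K\mathcal AF\|\le C_1\sigma,\qquad\|\mathcal AF\|_\bullet\ge r.$$

*Then $\mathcal P(cr)\ge1-\alpha$, where $c>0$ depends only on $\alpha$, $C_1$ and $S$.*

*Proof.* Take a compactly supported orthonormal wavelet basis $(e_{lk})_{l\ge0,k\in\mathbb Z}$ of regularity greater than $S+1$, with the scaling functions at level 0. Put

$$\Psi=\sum_{l,k}2^{-l(S+1)}U_{lk}e_{lk},$$

where the $U_{lk}$ are independent of each other and of $(B,W)$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. The derivative bounds follow by summing over levels.

The squared Hellinger distance between this density and its translate by $t$ is at most $Ct^2$. By the wavelet characterization of Sobolev norms (Meyer [1992]), the laws of $\Psi$ and $\Psi+F$ are within $C\|F\|_{H^{S+1}}$ in total variation, for every fixed $F$.

Generate $Y$ from $\theta=\mathcal A\Psi$, and condition on a path $B$ in the good event. Let $\mathbb Q_j$ be the law of $(\mathcal A(\Psi+j\epsilon F),Y)$. The preceding bound and the Cameron–Martin formula show that $\mathbb Q_j$ is within $CC_1j\epsilon$ of $\mathbb Q_0$.

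For any estimator, the events $\{\|\hat\theta-\mathcal A(\Psi+j\epsilon F)\|_\bullet\le\epsilon r/3\}$, $0\le j<L$, are disjoint. Their probabilities are the $\mathbb Q_j$-measures of one and the same set. The first event therefore has probability at most $1/L+CC_1L\epsilon$. Choose $L$ large and then $\epsilon$ small, and average over $B$. □

We also need a formula for $K$. Let $\varphi_0$ be smooth, supported in $[0,2]$, and equal to 1 on $[\epsilon,1]$. Let $f$ be smooth on $[0,\infty)$ with $|f|+|f'|=O(e^{-2t})$, and put $\theta_f(t)=\varphi_0(t)f(1-t)$ on $[0,1]$. For $v\in C_c^\infty((0,1);\mathbb R^n)$,

$$\langle K\theta_f,v(1-\cdot)\rangle=\int_0^1\varphi_0(1-t)f\,(X*v)'\,dt=\int_0^\infty f\,(X*v)'\,dt+R.\tag{18}$$

An integration by parts bounds the remainder:

$$|R|\le C\|v\|\,\|e^{-t}X\|_{L^2(0,\infty)}\int_{1-\epsilon}^\infty e^t(|f|+|f'|)\,dt.\tag{19}$$

Here $\|e^{-t}X\|_{L^2(0,\infty)}=O_{\mathbb P}(\sqrt n)$, and $(X*v)'$ has Laplace transform $\mathcal L\mu\cdot G\cdot\mathcal Lv$. Below, functions in $H^{S+1}(0,\infty)$ are extended to $\mathbb R$ by a fixed bounded extension operator.

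**The whole window, $n\ge2$.** Take $N$ as in the theorems, and let $m$ be the largest power of two not exceeding $N/10$. By Proposition 4.4(c), with probability as close to one as we wish, there are $k\le k_1$ and a unit vector $\nu\in\mathbb R^n$ such that $h_1=w^kh_0$ satisfies $\nu\cdot\ell_m(h_1)\ge c$. Define

$$F(\tau)=\nu\cdot\ell_m(h_1e^{-\tau\zeta}),\qquad\tau\ge0.$$

This is $e^{-\tau}$ times a real polynomial, and $F(0)\ge c$. We show that $F$ is smooth, localized, and nearly invisible in the data.

*Smoothness.* The function $|\zeta|^b|h_1|$ is bounded on $\mathbb D$ for $|b|\le S+1$. For a test function $\psi$ on $(0,\infty)$, $i\le S+1$ and $\tau_0\ge0$,

$$\int_0^\infty F^{(i)}(\tau_0+\tau)\psi(\tau)\,d\tau=\nu\cdot\ell_m\big((-\zeta)^ih_1e^{-\tau_0\zeta}\,\mathcal L\psi(\zeta)\big).$$

Proposition 4.4(b), inequality (5) and duality give

$$\|F\|_{H^{S+1}(\tau_0,\infty)}\le CZ_m(1+\tau_0)^{-\kappa}.\tag{20}$$

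*Localization.* On $|w|\le1/2$ we have $\operatorname{Re}\zeta\ge1/3$. For $i=0,1$, the Taylor polynomial of degree $m-1$ of $\zeta^ih_1e^{-\tau\zeta}$ is therefore bounded by $C2^me^{-\tau/3}$ on $\mathbb D$. Since $\ell_m$ depends only on this polynomial,

$$|F(\tau)|+|F'(\tau)|\le CZ_me^{-\tau/6}\qquad\text{for }\tau\ge N/2.\tag{21}$$

*Effect on the data.* Apply (18) with $f(t)=F(Nt)$ and $\epsilon=1/2$. By (6), the main term equals

$$\nu\cdot\ell_m\Big(g\cdot\sqrt{2n/N}\ \frac{h_1\,\mathcal L\mu(N\zeta)}{1+\zeta}\,\mathcal Lv(N\zeta)\Big).$$

We have $|h_1\mathcal L\mu(N\zeta)|\le CN^{-a}$. By Proposition 4.4(a) and (5), the main term is at most $C\pi_m\sqrt n\,N^{-a-1}\|v\|$ in absolute value. By (19) and (21), the remainder is at most $O_{\mathbb P}(\sqrt n\,e^{-N/12})\|v\|$. Hence

$$\|K\theta_f\|=O_{\mathbb P}\big(\sqrt n\,N^{-a-1-\gamma/2}\big).\tag{22}$$

For Theorem 3.1, take $\kappa=1/20$ and

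$$\mathcal A\Psi(t)=c_1N^{-s}\varphi_0(t)\Psi(N(1-t)).$$

Its derivatives of order $i\le S$ are $O(c_1N^{i-s})$, so it lies in $\mathcal C^s$ for small $c_1$, by interpolation. We have $\mathcal AF(1)\ge cc_1N^{-s}$. By (22) and the choice of $N$, $\|K\mathcal AF\|=O_{\mathbb P}(\sigma)$. Together with (20), Lemma 4.5 gives the lower bound, uniformly in $n$. This proves Theorem 3.1.

For Theorem 3.2, take $\kappa=1/2+\gamma/20$, fix $\kappa'\in(1/2,\kappa)$, and put

$$\varpi(\tau)=(1+\tau^2)^{-\kappa'/2},\qquad\mathcal A\Psi(t)=c_1N^{1/2-s}\varphi_0(t)(\varpi\Psi)(N(1-t)).$$

Since $\varpi\in L^2$, this lies in $\mathcal S^s$ for small $c_1$. We use the shift $F/\varpi$, whose $H^{S+1}$ norm is $O_{\mathbb P}(1)$ by (20). By (22), $\|K\mathcal A(F/\varpi)\|=O_{\mathbb P}(\sigma)$. Since $F(0)\ge c$ and $\|F'\|_{L^2}=O_{\mathbb P}(1)$, with high probability $F\ge c/2$ on an interval $[0,c']$. Thus $\|\mathcal A(F/\varpi)\|\ge c''N^{-s}$, and Lemma 4.5 gives the rate $\sigma^e$.

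**The bound $1-T$ for $n=1$.** We first show that $G$ almost surely has a zero in any given open vertical strip of the right half-plane.

We have $\mathbb EG(z)\overline{G(z')}=1/(z+\bar z')$ and $\mathbb EG(z)G(z')=1/(z+z')$. So, as $y\to\infty$, the functions $G(\cdot+ijy)$, $1\le j\le L$, converge in law, locally uniformly, to $L$ independent copies of the series (6) with standard complex Gaussian coefficients. Such a series has a zero in a given disc with some probability $p>0$: condition on all coefficients but the first and use the open mapping theorem. By Hurwitz's theorem, $G$ has a zero in the strip with probability at least $1-(1-p)^L$, for every $L$.

Fix $\epsilon<T/2$. By Brownian scaling, with probability as close to one as we wish, $G$ has a zero $z_0$ with

$$1+2\epsilon\le\frac{\operatorname{Re}z_0}{\log(1/\sigma)}\le1+3\epsilon,\qquad|z_0|\le C\log(1/\sigma).$$

Let $f$ be the real or the imaginary part of $|z_0|^{-S-1}e^{-z_0t}$. Its norm in $H^{S+1}(0,\infty)$ is bounded. The main term of (18) vanishes because $G(z_0)=0$. Since $(1+2\epsilon)(1-\epsilon)\ge1$, (19) gives $\|K\theta_f\|=O_{\mathbb P}(\sigma)$. For one of the two choices of $f$,

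$$\|\theta_f\|_{L^2[0,T]}\ge c\,\sigma^{(1+3\epsilon)(1-T)}\big(\log(1/\sigma)\big)^{-S-2}.$$

Lemma 4.5, with $\mathcal A\Psi(t)=c_1\varphi_0(t)\Psi(1-t)$ and shift $f$, shows that the exponent is at most $1-T$.

**The classical bound, for all $n$ and $T$.** Let $N\asymp\sigma^{-2/(2s+2a+1)}$, and let $\psi\ne0$ be the $S$th derivative of a function in $C_c^\infty(0,1)$. Consider the functions

$$\theta=\epsilon N^{-s}\sum_{0\le j\le NT-1}\pm\,\psi(N\cdot-j).$$

They satisfy $\|\theta\|_{H^b}\le C\epsilon N^{b-s}$ for $|b|\le S$, so they lie in $\mathcal S^s$ for small $\epsilon$. The Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$ is

$$\frac{\mathbb E\|K\theta\|^2}{2\sigma^2}\le\frac{n\|\mu*\theta\|^2}{2\sigma^2}\le\frac{Cn\|\theta\|_{H^{-a}}^2}{\sigma^2}\le Cn\epsilon^2N.$$

The Varshamov–Gilbert bound provides $e^{cN}$ of these functions at mutual distances at least $c\epsilon N^{-s}$ in $L^2[0,T]$. Fano's inequality (Tsybakov [2009, Ch. 2]) gives $\mathcal P(c\epsilon N^{-s}/3)\ge1-Cn\epsilon^2-C/N$. Hence the exponent is at most $2s/(2s+2a+1)$. This completes the proof of Theorem 3.2. □

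## 5 Conclusions

For filtered Brownian inputs on a finite window, reducing the noise cannot replace adding curves. One curve gives no polynomial rate on the whole window. Two curves restore the classical $L^2$ exponent on every shorter range of lags. On the whole window the term $1/(n-1)$ remains, and in supremum norm it becomes harmless exactly when $n$ is at least of order $\log(n/\sigma^2)$.

For $n=1$ or $T<1$ we have identified the exponent only, not the possible logarithmic factors. Adaptation to $s$, discretely sampled curves, and input laws singular to those in (H1) remain to be studied.
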